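# Near-Optimal Anomaly Detection for Mixtures of Weakly Dependent Sources with Bandwidth Extrapolated Kernel Density Estimators

Claude

*Autonomous unpublished manuscript*

***Abstract*—We show that kernel density estimators (KDEs) can detect anomalies nearly optimally in high dimension $d$ when the bandwidth is extrapolated instead of selected. Anomalies are uniform on the unit cube. Normal data are i.i.d. from a mixture, with weights at least $1/d$, of a fixed number of weakly dependent sources, such as hidden Markov fields at high temperature. The graphs are unknown and the components need not be separated. Our estimator evaluates a few very wide KDEs at the test point and continues their values analytically to a narrow bandwidth. If the log-density has bounded partial derivatives, then for each fixed $\epsilon$, polynomially many samples bring the miss probability within a factor $e^{\epsilon d}$ of the optimum, up to an exponentially small shift in the false alarm rate. If instead the data carry reflected Gaussian noise of a fixed level, quasi-polynomially many samples give the density within a factor $e^{\pm\epsilon}$ at every point. For one noisy source, the cost $d^{O(\log d)}$ is optimal among statistical query algorithms, up to the constant in the exponent. In contrast, consider i.i.d. coordinates with a continuous, positive, nonanalytic marginal. Then every nonnegative combination of Gaussian KDEs on a coordinate tree of depth $o(d)$ is exponentially worse than the optimum, for all bandwidths and weights, even with $e^{O(d)}$ samples.**

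***Index Terms*—Anomaly detection, kernel density estimation, bandwidth selection, high dimension, mixture models, analytic continuation.**

## I. Introduction

Anomaly detection asks whether a new instance conforms to past data when no labeled anomalies are available [1]. If anomalies are modeled as uniform, the Neyman-Pearson (NP) test rejects where the density of the normal data is small [2]. Many detectors therefore threshold a KDE, and the bandwidth becomes the main design choice.

Kerpicci, Ozkan and Kozat [3] run KDEs with several bandwidths in each region of a partitioning tree. They average these with likelihood-driven weights and prove a likelihood regret bound. Their experiments also show that the bandwidth favored by the likelihood need not give the best receiver operating characteristic (ROC), and that a wider one can do better. They name scaling with the dimension as a limitation. This raises a basic question: how close can a bank of KDEs come to the NP test in high dimension, and how should its members be combined?

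Selecting or averaging bandwidths is not enough. For independent coordinates with a common continuous, positive, nonanalytic density, we prove that such detectors miss the optimal error exponent at every exponential sample size. The obstacle is that they always treat closeness to the training data as evidence of normality.

Nevertheless, the bank contains the required information. A very wide KDE is a poor density estimate, but polynomially many samples determine its mean with great precision. For a weakly dependent source, the logarithm of this mean is analytic in the bandwidth parameter, on a domain that does not shrink with $d$. It can therefore be continued to bandwidths at which the sample itself is far too sparse.

For multimodal data this argument fails, since the mean can have complex zeros arbitrarily close to the real axis. Moreover, a component can be exponentially negligible at one bandwidth and dominant at another. Our main technical result is a continuation theorem for sums of a fixed number of zero-free functions, which handles both difficulties.

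### A. Related Work

Bandwidth selection for density level sets is analyzed in fixed dimension in [4]–[6]. Biroli and Mézard [7] study KDEs with exponentially many samples. They identify a regime in which a few neighbors dominate the estimate and which contains the likelihood-optimal bandwidth in their examples. Our impossibility proof uses the same large deviation picture.

Terrell and Scott [8] multiply powers of two KDEs to reduce bias in fixed dimension. Our single-source estimator is a high-order version of this device. Its analysis uses Barvinok's interpolation method for zero-free partition functions [9]. Zero-freeness at high temperature is classical [10], and our source condition is a form of sector stability [11]. For mixtures, we make quantitative Borel's elimination argument for sums of exponentials [12]. Liu and Moitra [13] use a related elimination for Gaussian mixtures.

Graphical structure is known to ease estimation for a single Markov field [14], [15]. Efficient mixture learners are known for product distributions [16], Gaussians [17], and tree models under rank conditions [18]. We know of no earlier quasi-polynomial method with uniform multiplicative accuracy for unseparated mixtures of hidden fields on unknown graphs.

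### B. Contributions

The positive results assume a fixed number of stable components (Definition 1), each with weight at least $1/d$.

- We recover the infinite-sample KDE of any fixed bandwidth, or the density itself under reflected Gaussian noise, uniformly on the cube. Log-error $\epsilon d$ takes polynomial resources, and log-error $\epsilon$ takes quasi-polynomial resources (Theorems 1 and 2).
- For noisy or log-Lipschitz sources, we deduce guarantees for the entire ROC (Theorem 3).
- We prove that nonnegative combinations of Gaussian KDEs and nearest neighbor detectors have suboptimal exponents on the nonanalytic product sources above (Theorem 4).
- For one noisy source, we give a matching statistical query lower bound (Theorem 5).

### C. Organization

Section II states the problem. Section III gives examples of stable sources and constructs the bandwidth set. Sections IV and V present the estimator and the detector. Section VI proves the lower bounds, and Section VII concludes.

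## II. Problem Description

We observe i.i.d. instances $\boldsymbol x_1,\dots,\boldsymbol x_n\in[0,1]^d$, $d\ge2$, with law $P$. We write $f$ for its density when one exists. A detector is an acceptance region $\mathcal A\subset[0,1]^d$. Its false alarm rate is $P_F(\mathcal A)=1-P(\mathcal A)$, and its miss probability is $P_M(\mathcal A)=\operatorname{vol}(\mathcal A)$. The NP optimum is
$$P_M^*(a)=\inf\{P_M(\mathcal B):P_F(\mathcal B)\le a\},$$
with $P_M^*(a)=1$ for $a<0$. All logarithms are natural.

**Definition 1.** Let $0<\eta<\pi/2$. A random vector $\boldsymbol v\in[0,1]^d$ is *$\eta$-stable* if $E\prod_i\zeta_i(v_i)\ne0$ for all continuous functions
$$\zeta_i:[0,1]\to\{w\in\mathbb C:\ w\neq0,\ |\arg w|\le\eta\}.$$
A *$(K,\eta)$-source* is a mixture of at most $K$ such laws, each with weight at least $1/d$.

Let $\boldsymbol v$ follow a $(K,\eta)$-source. We consider two settings.

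*Setting G (Gaussian kernel).* The observations are copies of $\boldsymbol v$, and $\kappa_z(x,y)=e^{-z(x-y)^2}$. We fix any $g>0$ and put $z^*=g$ and $c_d=(g/\pi)^{d/2}$. The target $f^*$ is the infinite-sample Gaussian KDE with parameter $g$.

*Setting R (reflected kernel).* Each coordinate of $\boldsymbol v$ receives independent $N(0,\sigma^2)$ noise, with $\sigma>0$ fixed, and is reflected into $[0,1]$. Put
$$\kappa_z(x,y)=1+2\sum_{j\ge1}z^{j^2}\cos(\pi jx)\cos(\pi jy).$$
For $z=e^{-\pi^2h^2/2}$, this is the reflected Gaussian kernel of bandwidth $h$. Composing two such kernels multiplies their parameters. We put $z^*=e^{-\pi^2\sigma^2/2}$ and $c_d=1$. The target is the density $f^*=f$ itself.

In both settings,
$$f^*(\boldsymbol x)=c_d\,\Phi_{\boldsymbol x}(z^*),\qquad \Phi_{\boldsymbol x}(z)=E\prod_{i=1}^d\kappa_z(x_i,v_i).$$
For $0\le z<z^*$, an unbiased estimate of $\Phi_{\boldsymbol x}(z)$ is the KDE
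$$\hat\Phi_{\boldsymbol x}(z)=\frac1n\sum_{t=1}^n\prod_{i=1}^d\kappa_{z'}(x_i,x_{t,i}),\tag{1}$$
where $z'=z$ in Setting G and $z'=z/z^*$ in Setting R.

The algorithm knows $K$, $\eta$ and $z^*$. Unless stated otherwise, constants depend only on these quantities.

## III. Stable Sources and Bandwidth Set Construction

We first check that stability covers standard models. Let hidden variables $\xi_1,\dots,\xi_{d'}$, $d'\ge d$, take values in arbitrary standard Borel spaces. Suppose their density with respect to some product probability measure is proportional to $\exp\sum_{i<j}J_{ij}(\xi_i,\xi_j)$. Given $\boldsymbol\xi$, let the $v_i$ be independent, with the law of $v_i$ depending only on $\xi_i$.

**Proposition 1.** *The vector $\boldsymbol v$ is $\eta$-stable in each of the following cases, with $\eta$ depending only on $\beta$ or $J_{\max}$.*

*(a) Hidden field: $\sum_{j\ne i}\|J_{ij}\|_\infty\le\beta<1$ for every $i$.*

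*(b) Hidden chain: in some ordering only consecutive variables interact, and $\|J_{ij}\|_\infty\le J_{\max}$.*

*Proof of Proposition 1.* The sector in Definition 1 is convex, so it contains $E[\zeta_i(v_i)\mid\xi_i]$. Absorb the moduli of these functions into the product measure. It remains to show that $\Xi=E\exp(\mathrm i\sum_j\phi_j(\xi_j))\ne0$ for real functions with $|\phi_j|\le\eta$.

Suppose the range of a complex function $w$ has diameter at most $\rho<\log2$. After subtracting one value of $w$, the range of $e^w$ has diameter at most $\rho e^\rho$ and lies in the disc $|y-1|\le e^\rho-1$. On this disc $|y|\ge2-e^\rho>0$. Put $\rho'=\rho e^\rho/(2-e^\rho)$, and choose $\rho,\eta>0$ such that $\beta\rho'+2\eta\le\rho$.

For (a), we prove two claims by induction on the number of variables, for all product measures. First, $\Xi\ne0$. Second, reweighting the law by $\exp\sum_ja_j(\xi_j)$, where $\sum_j\operatorname{osc}(a_j)\le4\beta$, changes $\log\Xi$ by at most $\beta\rho'$. Logarithms are continued from $\phi=0$. Both claims are trivial with no variables.

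Condition on $\xi_j$. Changing its value reweights the remaining variables in the stated way. By induction,
$$E\big[e^{\mathrm i\sum_l\phi_l}\mid\xi_j\big]=e^{w_j(\xi_j)},\qquad\operatorname{diam}w_j\le\beta\rho'+2\eta\le\rho.$$
Hence $\Xi\neq0$. The same representation holds after reweighting by $\exp(t\sum_ja_j)$, and
$$\Big|\frac{d}{dt}\log\Xi\Big|\le\sum_j\frac{|\operatorname{Cov}_t(a_j,e^{w_j})|}{|E_te^{w_j}|}\le\sum_j\frac{\operatorname{osc}(a_j)\rho'}4\le\beta\rho'.$$
Here we used the Grüss inequality $|\operatorname{Cov}(a,Y)|\le\operatorname{osc}(a)\operatorname{diam}(Y)/4$. Integrating over $t\in[0,1]$ completes the induction.

For (b), the hidden variables form a Markov chain. Two rows of any transition kernel have density ratio at most $e^{4J_{\max}}$, so their total variation distance is at most $\beta:=1-e^{-4J_{\max}}$. Write $e^{w_j}=E[\exp(\mathrm i\sum_{l\ge j}\phi_l)\mid\xi_j]$. If $\operatorname{diam}w_{j+1}\le\rho$, then $\operatorname{diam}w_j\le\beta\rho'+2\eta\le\rho$. Backward induction gives $\Xi\ne0$. □

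Next, we describe the mean KDE as a function of the bandwidth. For $A>0$, let $\mathcal E_K$ consist of the sums
$$F(u)=\sum_jw_je^{\Lambda_j(u)},\qquad\Lambda_j(u)=\sum_{k\ge1}b_{jk}u^k,\qquad\sum_{k\ge1}k|b_{jk}|\le A,\tag{2}$$
with between one and $K$ terms, weights $w_j\in[1/d,1]$, and real $b_{jk}$. On the unit disc, $|\Lambda_j'|\le A$ and $|\Lambda_j(u)|\le A|u|$.

**Lemma 1.** *There are constants $\theta\in(0,1)$ and $C_0$, and an increasing analytic function $\varphi$ with $\varphi(0)=0$ and $\varphi(\theta)=z^*$, such that $F_{\boldsymbol x}:=\Phi_{\boldsymbol x}\circ\varphi$ belongs to $\mathcal E_K$ with $A=C_0d$, for every $\boldsymbol x\in[0,1]^d$.*

*Proof of Lemma 1.* The kernel is positive for $z\in[0,z^*]$. By compactness, there is $b>0$ such that, within distance $2b$ of this segment, $\kappa_z(x,y)$ is analytic in $z$, bounded, nonzero, and of argument at most $\eta$ in absolute value.

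Put $r=1-e^{-z^*/b}/2$, define $\theta$ by $r\theta^2=1-e^{-z^*/b}$, and let
$$\varphi(u)=-b\log(1-r\theta u).$$
Then $\varphi(\theta)=z^*$, and $\varphi$ maps the disc $|u|<1/\theta$ into the neighborhood above.

For one stable component, $E\prod_i\kappa_{\varphi(u)}(x_i,v_i)$ therefore has no zeros in this disc. It equals $e^{\Lambda(u)}$, where $\Lambda$ has real coefficients, $\Lambda(0)=0$ and $\operatorname{Re}\Lambda\le Cd$. Carathéodory's inequality bounds the $k$th coefficient by $2Cd\theta^k$, which gives (2). □

We take $C_0$ as large as is convenient. For an integer $m$, our bank of KDEs is
$$Y_l(\boldsymbol x)=\hat\Phi_{\boldsymbol x}(\varphi(u_l)),\qquad u_l=\frac l{mA},\qquad l=0,\dots,m.\tag{3}$$
Its parameters are $O(1/d)$, so in Setting G all bandwidths are at least of order $\sqrt d$.

For small $z$, both $\kappa_z-1$ and its spatial derivative are $O(z)$. The summands in (1) are thus bounded and Lipschitz in the maximum norm, with constants independent of $d$. Hoeffding's inequality on a grid of $(C/\delta)^d$ points shows that, for $0<\delta<1$,
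$$\sup_{\boldsymbol x}\max_l|Y_l(\boldsymbol x)-F_{\boldsymbol x}(u_l)|\le\delta\tag{4}$$
with probability at least $1-e^{-d}$, provided $n\ge Cd\,\delta^{-2}\log(2m/\delta)$.

**Remark:** We use the data only through the additive accuracy (4). In Setting G, the random feature recursion of [3] can supply this accuracy without storing the observations, using a number of features polynomial in $d$ and $1/\delta$ [19].

## IV. The Proposed Density Estimator

### A. A Single Source

Let $\ell_0,\dots,\ell_m$ be the Lagrange polynomials of the nodes $u_l$. For $K=1$, we use
$$\hat f(\boldsymbol x)=c_d\prod_{l=0}^mY_l(\boldsymbol x)^{\ell_l(\theta)}.\tag{5}$$
The exponents alternate in sign and do not depend on the data.

**Theorem 1.** *Let $K=1$ and $0<\Delta\le d$. In either setting, there is $m=O(\log(2d/\Delta))$ such that $d^{O(m)}$ observations suffice for*
$$\sup_{\boldsymbol x\in[0,1]^d}|\log\hat f(\boldsymbol x)-\log f^*(\boldsymbol x)|\le\Delta\tag{6}$$
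*to hold with probability at least $1-e^{-d}$.*

*Proof of Theorem 1.* Write $F_{\boldsymbol x}=e^\Lambda$. Hermite's remainder formula on the unit circle gives
$$\Big|\Lambda(\theta)-\sum_l\ell_l(\theta)\Lambda(u_l)\Big|\le\frac A{1-\theta}\Big(\frac\theta{1-1/A}\Big)^{m+1}\le\frac{A\theta^{m/2}}{1-\theta}.$$
This is at most $\Delta/2$ for the stated $m$. Furthermore,
$$\sum_l|\ell_l(\theta)|\le\sum_l\frac{(mA)^m}{l!(m-l)!}\le(2eA)^m.$$
Apply (4) with $\delta=\min(1,\Delta)(2eA)^{-m}/(4e)$. Since $F_{\boldsymbol x}(u_l)\ge1/e$, we have $|\log Y_l-\Lambda(u_l)|\le2e\delta$. Sampling therefore adds an error of at most $\Delta/2$. □

### B. Mixtures of Sources

For mixtures, we fit a function of the form (2) to the bank. This is a problem in one variable, and it involves no graph or cluster assignment.

Put $\delta=22^{-m}$ and $\delta'=\delta/(9K)$. Let $\mathcal N$ be the finite subset of $\mathcal E_K$ in which each $w_j-1/d$ and each $b_{jk}$ is a multiple of $\delta'$, and each $\Lambda_j$ has degree at most $\lceil\log(1/\delta')/\log A\rceil$. Truncation and rounding toward zero approximate every member of $\mathcal E_K$ within $\delta$ on $[0,1/A]$. For $m\ge\log d$, we have $|\mathcal N|\le\exp O(m^2/\log d)$.

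**Algorithm 1** Bandwidth Extrapolated KDE

1. Fix $m$, and update the KDEs (3) as observations arrive.
2. Given a test point $\boldsymbol x$, evaluate $Y_0(\boldsymbol x),\dots,Y_m(\boldsymbol x)$.
3. Find $\tilde F\in\mathcal N$ minimizing $\max_l|\tilde F(u_l)-Y_l(\boldsymbol x)|$.
4. Output $\hat f(\boldsymbol x)=c_d\tilde F(\theta)$.

**Theorem 2.** *Consider any $(K,\eta)$-source in either setting, and let $0<\epsilon\le1/2$. With $e^{O(m)}$ observations, Algorithm 1 satisfies (6) with probability at least $1-e^{-d}$ in each of the following cases.*

*(a) $\Delta=\epsilon d$, $d\ge d_0(\epsilon)$, and a suitable $m=O\big(\log^{4^K}(1/\epsilon)\log d\big)$.*

*(b) $\Delta=\epsilon$ and a suitable $m=O\big(\log^{4^K}(d/\epsilon)\big)$.*

*The sample size and the number of operations per test point are polynomial in $d$ for fixed $\epsilon$ in (a), and quasi-polynomial in $d/\epsilon$ in (b).*

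We need two lemmas. Write $\|a\|_r=\sup_{|u|<r}|a(u)|$. In both lemmas,
$$A\ge3,\qquad H\ge\log A,\qquad R\ge R_0>1,\qquad r\le1,\qquad\lambda=\frac{\log A}{\log R}.$$
The functions $\Lambda_1,\dots,\Lambda_N$ are analytic in the unit disc, with $\Lambda_j(0)=0$ and $|\Lambda_j'|\le A$. The functions $a_j$ are analytic for $|u|<r$, with $\|a_j\|_r\le e^H$. Finally, $S=\sum_ja_je^{\Lambda_j}$.

The first lemma says that terms with very different exponents cannot cancel near the origin.

**Lemma 2.** *There is $C=C(N,R_0)$ with the following property. Suppose $s:=r/R\ge1/A$, $\|a_j\|_s\ge e^{-H}$ for every $j$, and*
$$\|\operatorname{Re}(\Lambda_i-\Lambda_j)\|_s>CH\qquad(i\ne j).\tag{7}$$
*Then $\|S\|_{1/A}\ge e^{-C\lambda H}$.*

*Proof of Lemma 2.* We use induction on $N$. For $N=1$, Hadamard's three circles theorem at the radii $1/A,s,r$ gives $\log\|a_1\|_{1/A}\ge H-2\lambda H$. Since $|e^{\Lambda_1}|\ge1/e$ on the smallest disc, the claim follows.

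Let $N\ge2$ and $q=R_0^{1/4}$. We first find, for each $j<N$, a circle $|u|=\rho\in[s,qs]$ on which
$$|a_j|,\ |a_N|\ge e^{-C_1H}.\tag{8}$$
Rescale the disc of radius $q^2s$ to the unit disc. For either function $a$, Blaschke factorization gives
$$H-\log|a(u)|=h(u)+\sum_kG(u,\zeta_k),\qquad G(u,\zeta)=\log\Big|\frac{1-\bar\zeta u}{u-\zeta}\Big|,$$
where $h\ge0$ is harmonic and the $\zeta_k$ are the zeros. The left side is at most $2H$ at some $u_0$ with $|u_0|\le q^{-2}$.

Harnack's inequality gives $h=O(H)$ on $|u|\le1/q$. Since $G(u_0,\zeta)\ge c(1-|\zeta|)$, we also have $\sum_k(1-|\zeta_k|)=O(H)$. The maximum of $G(\cdot,\zeta)$ on $|u|=\rho$ is $G(\rho,|\zeta|)$, whose integral over $\rho\in[q^{-2},q^{-1}]$ is $O(1-|\zeta|)$. Thus the average of $\max_{|u|=\rho}(H-\log|a|)$ over these radii is $O(H)$. Adding the bounds for the two functions proves (8).

Now eliminate the last term of $S$:
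$$S_1:=a_NS'-(a_N'+\Lambda_N'a_N)S=\sum_{j<N}b_je^{\Lambda_j},$$
$$b_j=a_Na_j'-a_N'a_j+(\Lambda_j'-\Lambda_N')a_Na_j.$$

We claim that $\|b_j\|_{qs}\ge e^{-2C_1H}$. Otherwise $|b_j/(a_ja_N)|\le1$ on the circle in (8). This quotient is the logarithmic derivative of $a_je^{\Lambda_j-\Lambda_N}/a_N$, whose log-modulus then varies by at most $\pi$ on the circle. Hence $\operatorname{Re}(\Lambda_j-\Lambda_N)$ varies there by at most $\pi+2(C_1+1)H$. It is harmonic and vanishes at the origin, so its absolute value obeys the same bound inside the circle. This contradicts (7) for large $C$.

Cauchy's estimates and $H\ge\log A$ give some $H_1=C_2H\ge\max(2C_1H,\log2A)$ such that
$$\|b_j\|_{r/q}\le e^{H_1},\qquad\|S_1\|_{1/(2A)}\le e^{H_1}\|S\|_{1/A}.$$
Apply the induction hypothesis to $S_1$, with $(2A,H_1,r/q,qs)$ in place of $(A,H,r,s)$. The new ratio of radii is at least $\sqrt R$, so the new $\lambda$ is at most $4\lambda$. Condition (7) supplies the required separation when $C$ is large. We obtain $\|S\|_{1/A}\ge e^{-O(\lambda H)}$. □

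The second lemma removes the separation assumption. It shows that cancellation near the origin must occur within groups, and that it persists far from the origin.

**Lemma 3.** *Suppose $rR^{-N}\ge1/A$. There is $t_N\le C(N,R_0)\lambda^{2^{N-1}}$ such that, if $\|S\|_{1/A}\le e^{-t_NH}$, the indices can be partitioned into groups with the following properties. For every group $\Gamma$, on the disc $|u|<rR^{-N}$,*
$$|\operatorname{Re}(\Lambda_i-\Lambda_j)|\le t_NH\qquad(i,j\in\Gamma),\tag{9}$$
$$\Big|\sum_{j\in\Gamma}a_je^{\Lambda_j}\Big|\le e^{-H}\max_{j\in\Gamma}|e^{\Lambda_j}|.\tag{10}$$

*Proof of Lemma 3.* Let $C$ be valid in Lemma 2 for up to $N$ terms. Define $t_0=0$ and
$$t_k=(C+1)(t_{k-1}+2)(t_{k-1}+\lambda+1).$$
Since $\lambda\ge1$, this has the stated growth. We use induction on the number of terms, the empty sum being trivial. Put $H'=(t_{N-1}+2)H$.

First, suppose $\|a_j\|_{r/R}\le e^{-H'}$ for some $j$. Then $\{j\}$ is a valid group. On $|u|<1/A$, the remaining sum is at most $e^{-t_NH}+e^{1-H'}\le e^{-t_{N-1}H}$, so induction applies.

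Second, suppose $\|\operatorname{Re}(\Lambda_i-\Lambda_j)\|_{r/R}\le CH'$ for some $i\ne j$. Merge these two terms into $(a_i+a_je^{\Lambda_j-\Lambda_i})e^{\Lambda_i}$. The new coefficient is at most $e^{H''}$ on $|u|<r/R$, where $H''=(C+1)H'$. Apply induction with $(r/R,H'')$, and put $j$ in the group of $i$. The hypothesis and both conclusions follow from $t_NH\ge t_{N-1}H''+CH'$.

If neither case occurs, Lemma 2 gives $\|S\|_{1/A}\ge e^{-C\lambda H'}>e^{-t_NH}$, a contradiction. □

*Proof of Theorem 2.* Assume (4), fix $\boldsymbol x$, and write $F=F_{\boldsymbol x}$ and $S=F-\tilde F$. By the choice of $\mathcal N$, we have $|S(u_l)|\le3\delta$ for all $l$.

On $|u|\le1/A$, the Lagrange polynomials satisfy $\sum_l|\ell_l(u)|\le(4m)^m/m!\le(4e)^m$. Also, $|S|\le2Ke^5$ on $|u|=5/A$. Hermite's formula on that circle yields
$$\|S\|_{1/A}\le3\delta(4e)^m+O(2^{-m})=O(2^{-m}).\tag{11}$$
The sum $S$ has at most $2K$ terms. Its coefficients are the weights of $F$ and the negated weights of $\tilde F$. We apply Lemma 3 with $r=1$ and $R_0=\theta^{-1/(2K)}$. By (11), its hypothesis holds for some $m=O(t_{2K}H)$, which we take to be at least $\log d$.

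For (b), choose $R=R_0$ and $H=\log(4KA/\epsilon)$, so that $\lambda=O(\log d)$. By continuity, (10) holds at $u=\theta$. Summing over the groups and using $w_j\ge1/d$,
$$|F(\theta)-\tilde F(\theta)|\le2Kd\,e^{-H}\max\{F(\theta),\tilde F(\theta)\}\le\frac\epsilon2\max\{F(\theta),\tilde F(\theta)\}.$$
This proves (6) with $\Delta=\epsilon$.

For (a), choose an integer $k=O(\log(1/\epsilon))$ with $2A\theta^k\le\epsilon d/4$. Take $H=\log A$ and $R=A^{1/(4Kk)}$. Then $\lambda=4Kk$, and $R\ge R_0$ for large $d$.

At $u=0$, (10) says that the signed weights in each group have a sum of absolute value at most $1/A<1/d$. Every group therefore contains terms from both $F$ and $\tilde F$.

Let $\Lambda$ and $\tilde\Lambda$ belong to one group. By (9) and Carathéodory's inequality, the $j$th coefficient of $\Lambda-\tilde\Lambda$ is at most $2t_{2K}HA^{j/(2k)}$ in absolute value. Use this bound for $j\le k$ and (2) for the remaining coefficients. For large $d$,
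$$|\Lambda(\theta)-\tilde\Lambda(\theta)|\le2k\,t_{2K}H\sqrt A+2A\theta^k\le\epsilon d/2.$$
Thus every exponential in either sum has a counterpart in the other within a factor $e^{\epsilon d/2}$. Consequently,
$$|\log F(\theta)-\log\tilde F(\theta)|\le\epsilon d/2+\log(Kd)\le\epsilon d.$$

In both cases, the stated resources follow from the bounds on $t_{2K}$ and $|\mathcal N|$ and from (4). □

**Remark:** The uniform law is stable and is unchanged by reflected noise. Theorem 2 therefore also covers a training stream containing unlabeled uniform anomalies, with one additional component, provided all weights remain at least $1/d$.

## V. Anomaly Detector

We accept the instances in $\mathcal A_\varsigma=\{\boldsymbol x\in[0,1]^d:\hat f(\boldsymbol x)\ge\varsigma\}$. The next guarantee holds for all thresholds at once, so $\varsigma$ may be chosen from the data.

**Theorem 3.** *Let $0<\epsilon\le1/2$, and consider a $(K,\eta)$-source. Each statement below holds for all $\varsigma>0$ simultaneously, with probability at least $1-e^{-d}$.*

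*(a) In Setting G, suppose $|\log f(\boldsymbol x)-\log f(\boldsymbol y)|\le L\|\boldsymbol x-\boldsymbol y\|_1$ on the cube. For a suitable $g=g(\epsilon,L)$ and all large $d$, using $d^{C(K,\eta,L,\epsilon)}$ observations,*
$$P_M(\mathcal A_\varsigma)\le e^{\epsilon d}\,P_M^*\big(P_F(\mathcal A_\varsigma)-e^{-\epsilon d/5}\big).$$

*(b) In Setting R, using the resources of Theorem 2(b),*
$$P_M(\mathcal A_\varsigma)\le e^{2\epsilon}\,P_M^*\big(P_F(\mathcal A_\varsigma)\big).$$

*Proof of Theorem 3.* Suppose $f\ge c_1$ on $\mathcal A$ and $f\le c_2$ outside $\mathcal A\cup E$, where $c_2\ge c_1$. If $P(\mathcal B)\ge P(\mathcal A)+P(E)$, then
$$c_1\operatorname{vol}(\mathcal A\setminus\mathcal B)\le P(\mathcal A\setminus\mathcal B)\le P\big(\mathcal B\setminus(\mathcal A\cup E)\big)\le c_2\operatorname{vol}(\mathcal B\setminus\mathcal A).$$
Hence $\operatorname{vol}(\mathcal A)\le(c_2/c_1)\operatorname{vol}(\mathcal B)$. With $E$ empty, Theorem 2(b) gives (b).

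For (a), define
$$b_\pm(x)=\sqrt{g/\pi}\int_0^1e^{-g(x-y)^2\pm L|x-y|}\,dy.$$
Then $\prod_ib_-(x_i)\le f^*(\boldsymbol x)/f(\boldsymbol x)\le\prod_ib_+(x_i)$. As $g\to\infty$, we have $\sup b_+\to1$, while $b_-\le1$ stays bounded away from zero and tends to $1$ on $(0,1)$.

The conditional density of any coordinate given the preceding ones is at most $e^L$. For large $g$, we therefore have $f^*\le e^{\epsilon d/5}f$ on the cube and
$$E\frac f{f^*}\le\Big(1+e^L\int_0^1(1/b_--1)\Big)^d\le e^{\epsilon d/5}.$$
By Markov's inequality, the set $E=\{f>e^{2\epsilon d/5}f^*\}$ has probability at most $e^{-\epsilon d/5}$. Apply Theorem 2(a) with error $\epsilon d/5$. The first paragraph then applies with $c_1=\varsigma e^{-2\epsilon d/5}$ and $c_2=\varsigma e^{3\epsilon d/5}$. □

## VI. Comparisons With Other Detectors

### A. Bandwidth Selection and Averaging

Consider the tree that halves each of the first $D$ coordinates. Say that $\boldsymbol y$ *dominates* $\boldsymbol x$ if, for every leaf, the sorted distances from $\boldsymbol y$ to the training points in that leaf are termwise no larger than those from $\boldsymbol x$. A detector is *monotone* if accepting $\boldsymbol x$ implies accepting every point in the same leaf that dominates $\boldsymbol x$.

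This class includes nearest neighbor distance detectors and all nonnegative combinations of Gaussian KDEs with region-specific bandwidths and weights. In particular, it includes the estimator of [3] with exact kernels and coordinate splits. The tuning may depend arbitrarily on the data and on $f$.

For $f=p^{\otimes d}$, Stein's lemma gives $P_M^*(a)=e^{-dI(p)+o(d)}$ for fixed $a\in(0,1)$, where $I(p)=\int p\log p$.

**Theorem 4.** *Let $p$ be a continuous positive density on $[0,1]$ that is not real analytic on $(0,1)$, and let $\alpha>0$. There is $c=c(p,\alpha)>0$ with the following property. If $f=p^{\otimes d}$, $n\le e^{\alpha d}$ and $D=o(d)$, then with probability tending to one, every monotone detector with $P_F\le1/2$ has*
$$P_M\ge e^{-d(I(p)-c)}.$$

*Proof of Theorem 4.* We construct a law of higher entropy whose typical points dominate those of $f$.

*Step 1: The competing law.* Define
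$$\psi_g(x)=\frac1g\log\int_0^1e^{-g(x-y)^2}p(y)\,dy,$$
extended continuously to $g=0$. This function is real analytic in $(g,x)\in\mathbb R^2$.

As $|g|\to\infty$, the law proportional to $e^{-g(x-y)^2}p(y)$ concentrates on sets of vanishing length, uniformly in $x\in[0,1]$. Fix $G$ such that its relative entropy with respect to $p$ is at least $\alpha+1$ for $g=\pm G$ and all such $x$.

In $L_2[0,1]$ modulo constants, consider the closed convex hull of $-\log p$ and the compact family $\{\psi_g:|g|\le G\}$. If it contained zero, then
$$a\log p=\int\psi_g\,\mu(dg)+\text{const}$$
for some $a\ge0$ and some nonnegative measure $\mu$ of mass $1-a$. The case $a>0$ makes $p$ analytic. If $a=0$, the integral is constant on $\mathbb R$ by analyticity, which contradicts $\psi_g(x)\le-\operatorname{dist}(x,[0,1])^2$.

The point of the hull nearest to zero is therefore a nonzero continuous function $w$ with mean zero. It has inner product at least $\|w\|_2^2$ with every generator. For small $t>0$, the positive density $\nu=p+tw$ satisfies, for some $\gamma>0$,
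$$I(\nu)<I(p),\qquad\int\psi_g\,\nu\ge\int\psi_g\,p+3\gamma\quad(|g|\le G).$$

*Step 2: Good points.* Until the final step, discard the first $D$ coordinates. Put $\Psi_{\boldsymbol x}(g)=\sum_i\psi_g(x_i)$. By the uniform law of large numbers, there are sets of typical points $\boldsymbol x$ for $p$ and $\boldsymbol y$ for $\nu$, each of probability tending to one, on which
$$\Psi_{\boldsymbol y}(g)-\Psi_{\boldsymbol x}(g)\ge\gamma d\qquad(|g|\le G).\tag{12}$$

Let $Q_{\boldsymbol x}$ be the distribution function of the squared distance $W$ from $\boldsymbol x$ to a training point. In a leaf with $n'$ points, let $W_j^{\boldsymbol x}$ be the $j$th smallest such value, and put $L_j=\log((n'+1-j)/j)$. Call $\boldsymbol x$ *regular* if, for all leaves and all $j$,
$$\Big|\log\frac{Q_{\boldsymbol x}(W_j^{\boldsymbol x})}{1-Q_{\boldsymbol x}(W_j^{\boldsymbol x})}+L_j\Big|\le M:=2D+\sqrt d.$$

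The odds above are distributed as $\Gamma_j/\Gamma'_{n'+1-j}$, where $\Gamma_j$ and $\Gamma_j'$ denote sums of $j$ standard exponentials. The Chernoff bound for $\Gamma_j/j$ at level $t$ is $(te^{1-t})^j$. Taking $t=e^{\pm M/2}$ and summing shows that a fixed point is irregular with probability $O(2^De^{-M/2})=o(1)$. By Fubini's theorem and Markov's inequality, with probability tending to one the typical regular points have mass at least $3/4$ under each of the two product laws.

*Step 3: Comparison of distances.* For such points $\boldsymbol x$ and $\boldsymbol y$, we show that
$$W_j^{\boldsymbol x}-W_j^{\boldsymbol y}\ge\gamma d/2-o(d)\tag{13}$$
uniformly over the leaves and $j$.

If $|L_j|\le\gamma^2d/8$, regularity and Hoeffding's inequality put each order statistic within $\gamma d/4+o(d)$ of the corresponding mean of $W$. These means differ by at least $\gamma d$, by (12) at $g=0$. This proves (13) in this range.

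If $L_j>\gamma^2d/8$, regularity and Chernoff's bound give, for every $g>0$,
$$W_j^{\boldsymbol x}\ge-\Psi_{\boldsymbol x}(g)-(L_j+M+1)/g.\tag{14}$$
For $\boldsymbol y$, tilt the law of $W$ by $e^{-gW}$, and call its mean $\mu_g$. Its variance is at most $d/4$. Its relative entropy $T(g)=-g(\mu_g+\Psi_{\boldsymbol y}(g))$ is continuous and satisfies $T(g)\le g^2d/8$ and $T(G)\ge(\alpha+1)(d-D)$.

Since $L_j\le\alpha d$, we can choose $g\in[\gamma/2,G]$ with $T(g)=L_j-M-G\sqrt d-1$. Applying Chebyshev's inequality and undoing the tilt,
$$Q_{\boldsymbol y}(\mu_g+\sqrt d)\ge\tfrac34e^{-T(g)-g\sqrt d}>e^{-L_j+M}\ge Q_{\boldsymbol y}(W_j^{\boldsymbol y}).$$
Hence $W_j^{\boldsymbol y}\le-\Psi_{\boldsymbol y}(g)-L_j/g+o(d)$. Together with (12) and (14), this proves (13).

If $L_j<-\gamma^2d/8$, apply the same argument to $-W$, exchanging $\boldsymbol x$ and $\boldsymbol y$ and using (12) for negative $g$.

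*Step 4: Volume.* Restoring the discarded coordinates changes each squared distance by at most $D=o(d)$. Thus $\boldsymbol y$ dominates $\boldsymbol x$, whatever those coordinates are.

A detector with $P_F\le1/2$ accepts some typical regular $\boldsymbol x$. If monotone, it accepts all typical regular $\boldsymbol y$ in the same leaf. By the law of large numbers for $\log\nu$, these have volume at least $2^{-D}e^{-dI(\nu)-o(d)}$. Take $c=(I(p)-I(\nu))/2$. □

For example, $p(y)\propto e^{-|y-1/2|}$ satisfies the assumptions of both Theorem 3(a) and Theorem 4. For every $\alpha$, extrapolation with polynomially many observations has a strictly better exponent than any monotone detector with $e^{\alpha d}$ observations.

**Remark:** The likelihood also selects bandwidths of a different order from ours. If $n=e^{o(d)}$, Hoeffding's inequality shows that all squared distances from a normal test point to the sample are $(2\operatorname{Var}(p)+o(1))d$ with probability tending to one. Its KDE likelihood is then maximal at $g=1/(4\operatorname{Var}(p))+o(1)$. Our bank uses $g=O(1/d)$.

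### B. Statistical Query Algorithms

A statistical query detector [20] sees the test point and then adaptively requests the expectations under $P$ of $Q$ functions with values in $[-1,1]$. Each answer may have an arbitrary error of size at most $\tau$. The estimator (5) works in this model with $Q/\tau=d^{O(\log(2d/\Delta))}$.

The following bound combines the encoding of parities by hidden chains [21] with a correlation argument of the type used in [22].

**Theorem 5.** *In Setting R, there is $C=C(\sigma)\ge1$ such that the following holds for all large $d$ and all integers $6\le k\le\log d$. For every detector with $Q/\tau\le d^{k/5}$, there are valid answers and a single source as in Proposition 1(a), with $\beta=0.52$, for which*
$$P_F+P_M\ge1-3d^{-k/20},\qquad\text{although}\qquad\int\sqrt f\le\exp(-de^{-Ck}).$$

*Proof of Theorem 5.* Put $B=\lfloor d/k\rfloor$. Let $\Pi$ be a uniformly random partition of the first $Bk$ coordinates into blocks of size $k$. The remaining coordinates are uniform.

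Within a block, use hidden states $(a_i,b_i)\in\{\pm1\}^2$ with uniform base measure and interactions $\operatorname{artanh}(1/4)\,b_ia_{i+1}$. Put $s_1=b_1$, $s_k=a_k$, and $s_i=a_ib_i$ otherwise. Let $v_i$ have conditional density $1+s_i\cos\pi y$. The product of all $s_i$ in the block has mean $4^{1-k}$, and every other nonempty product has mean zero. After adding noise,
$$f_\Pi(\boldsymbol x)=\prod_{V\in\Pi}\Big(1+\vartheta\prod_{i\in V}\cos\pi x_i\Big),\qquad\vartheta=4^{1-k}(z^*)^k.$$
Put $\gamma=2^{-k}\vartheta^2$. Since $\sqrt{1+u}\le1+u/2-u^2/12$ on $[-1,1]$, we have $\int\sqrt{f_\Pi}\le e^{-B\gamma/12}$. This gives the second assertion.

For an independent partition $\Pi'$, orthogonality gives
$$\rho:=\langle f_\Pi,f_{\Pi'}\rangle=\sum_U\gamma^{|U|/k}\ge1,$$
where $U$ ranges over the sets that are unions of blocks in both partitions. Factoring over the minimal nonempty such sets shows that $\rho^2\le\sum_U(3\gamma)^{|U|/k}$. Since $3\gamma\le1/2$ and $\binom{Bk}{jk}\ge\binom Bj^k$,
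$$\chi^2:=E\rho^2-1\le\sum_{j=1}^B(3\gamma)^j\frac{\binom Bj^2}{\binom{Bk}{jk}}\le B^{2-k}+2^{-B}\le d^{-k/2}.$$

Fix the detector's randomness, and run it with answers computed from the uniform law. Let $\phi_{\boldsymbol x}$ be its query at any given step, and let $\omega_\Pi(\boldsymbol x)$ be the sign of $\langle f_\Pi-1,\phi_{\boldsymbol x}\rangle$. Two applications of the Cauchy-Schwarz inequality give
$$\begin{aligned}E_\Pi\int f_\Pi(\boldsymbol x)|\langle f_\Pi-1,\phi_{\boldsymbol x}\rangle|\,d\boldsymbol x&\le\int\big\|E_\Pi[\omega_\Pi(\boldsymbol x)f_\Pi(\boldsymbol x)(f_\Pi-1)]\big\|_2\,d\boldsymbol x\\&\le\sqrt{E\rho(\rho-1)}\le\chi.\end{aligned}$$
The same bound holds without the weight $f_\Pi(\boldsymbol x)$. Under either law of the test point, all the uniform answers are therefore valid except with probability $Q\chi/\tau$.

Finally, $\|E_\Pi f_\Pi-1\|_2\le\chi$, so the decision based on uniform answers has average total error at least $1-\chi$. Give the uniform answer whenever it is valid. The average total error is then at least $1-\chi-2Q\chi/\tau\ge1-3d^{-k/20}$, and some $\Pi$ attains this bound. □

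If $|\log\hat f-\log f|\le\Delta$ everywhere, thresholding $\hat f$ at $1$ gives total error at most $e^{\Delta/2}\int\sqrt f$. Taking $k=\lfloor C^{-1}\log(d/\Delta)\rfloor$ shows that accuracy (6) requires
$$Q/\tau\ge d^{\Omega(\log(d/\Delta))}\qquad(1\le\Delta\le e^{-6C}d).$$
This matches Theorem 1 in Setting R, up to the constant in the exponent.

## VII. Conclusion

For mixtures of a fixed number of stable sources with weights at least $1/d$, a few wide KDEs determine the mean KDE at any fixed bandwidth, and they determine the density itself under reflected Gaussian noise. Log-Lipschitz sources then admit nearly optimal miss exponents with polynomial resources, and noisy sources admit a nearly optimal ROC with quasi-polynomial resources. Bandwidth selection and averaging miss the optimal exponent on the product sources of Theorem 4, even with exponentially many observations.

These are complexity results. The exponents in our resource bounds are large, and we make no claim of practical efficiency. The matching lower bound concerns one noisy component and statistical query access. The optimal dependence on the number of components remains open, as does the optimal dependence on $\epsilon$ in Theorem 3(a).
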